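\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\Rn{\R^n}
\def\grad{\nabla}
\def\Hess{\nabla^2}
\def\xbar{\bar{x}}
\def\defeq{\mathrel{\mathop{:}}=}
\def\Tr{\mathrm{Tr}}

\title{\LARGE \bf Global Dynamics of the Third-Order Newton Method:\\ Monotonicity and the Absence of Newton Fractals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The unregularized third-order Newton method moves to the local minimum of the cubic Taylor expansion, which is computed by semidefinite programming. Its known guarantees are local, but experiments suggest that it largely avoids the fractal behavior of Newton's method. We give a global theory that accounts for this. If the Hessian of the objective is a convex matrix-valued function, then the optimal values of the subproblems \emph{increase} along every run, and the method cannot cycle. The objective itself need not be convex. For every quartic polynomial with a convex leading form, the steps shrink at a universal linear rate for as long as the subproblems are solvable, whatever the dimension, the coefficients, or the starting point. If the leading form is also positive definite and the second-order points are nondegenerate, then a fixed number of iterations decides the outcome of every run. The basins of attraction are therefore semialgebraic, and there are no Newton fractals. The classical Newton method has attracting cycles on the same class. Finally, one extra variable brings any function with bounded fourth derivatives within the scope of the theory.
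\end{abstract}

\section{Introduction}\label{Sec: Introduction}

Newton's method is fast near a nondegenerate minimum and can be erratic elsewhere. Quartic polynomials in one variable already show this. On $\frac14x^4-x^2+2x$, an open set of starting points is attracted to the cycle $0,1,0,1,\ldots$ (see \cite{smale}). On $\frac14x^4-\frac12x^2$, the basins of the two minima interlace in infinitely many intervals. Higher degrees produce Cantor sets and chaos \cite{hurley}. Over the complex numbers, no purely iterative rational method for finding roots is generally convergent in degree four or more \cite{mcmullen}. In optimization, such behavior is suppressed by line searches, trust regions, or regularization.

Zhang \cite{zhang} studies a method that uses none of these devices. Its next iterate is the local minimum of the third-order Taylor expansion, which by a result of Ahmadi and Zhang \cite{az} can be found with a semidefinite program (SDP). The convergence theorem in \cite{zhang} is local. The main advantage reported there, however, is global and rests on experiments: the basins of attraction look far less fractal than those of Newton's method, and the outcome is less sensitive to the starting point. This is surprising, since the method takes undamped steps and can increase the objective by a large amount.

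In this paper we identify a mechanism behind these observations. We say that $f$ has a \emph{convex Hessian} if $x\mapsto v^T\Hess f(x)v$ is a convex function for every vector $v$. This condition involves only fourth derivatives, and it allows $f$ to have many local minima. It holds for the Himmelblau function used in \cite{zhang}, and for the standard quartic formulations of phase retrieval, sensor network localization, and symmetric matrix factorization. We show that on such functions the third-order Newton method is an \emph{ascent} method: the minimum value of each cubic model is at least that of the previous one. Starting from this fact, we prove that on a large class of nonconvex polynomials a run has only two possible outcomes. Either some subproblem has no solution within a number of iterations that depends only on $f$, or the run converges cubically to a strict local minimum.

Global guarantees in the literature are obtained by changing the step. Nesterov \cite{nesterov} and Ahmadi, Chaudhry, and Zhang \cite{acz} add a regularization term of higher degree; see also \cite{tervoert}. For convex quartics, Nesterov \cite{quartic} obtains global linear rates from second-order steps with quartic regularization. The work closest to ours is that of Cai, Zhu, Cartis, and Zardini \cite{cai}. They combine the third-order step with adaptive Levenberg--Marquardt regularization and an acceptance test that forces descent, and prove an $O(\epsilon^{-2})$ complexity bound. A faster solver for the subproblem is given in \cite{zhangipm}. In one variable the iteration is the classical method of Euler and Cauchy applied to $f'$, whose real and complex dynamics are studied in \cite{melman} and \cite{kneisl}. We know of no earlier global result for the unmodified iteration in several variables.

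Our results do not assert that a step can always be taken. A cubic model may have no local minimum, in which case the SDP reports this and a fallback such as those in \cite{zhang,cai} is needed. What we rule out is the failure that goes unreported, in which every step succeeds and the iterates cycle or wander.

\subsection*{Organization and Contributions}

Section~\ref{Sec: Preliminaries} fixes notation and lists functions with convex Hessians. In Section~\ref{Sec: Monotonicity}, we prove the ascent property (Theorem~\ref{Thm: Ascent}), deduce that bounded runs converge when the second-order points are nondegenerate (Theorem~\ref{Thm: Convergence}), and show that the ascent property characterizes convex Hessians (Proposition~\ref{Prop: Converse}). In Section~\ref{Sec: Quartics}, we prove the universal linear rate for quartics (Theorem~\ref{Thm: Rate}). In Section~\ref{Sec: Fractals}, we prove that the basins are semialgebraic (Theorem~\ref{Thm: No fractals}). Section~\ref{Sec: Lift} treats arbitrary functions with bounded fourth derivatives (Theorem~\ref{Thm: Lift}), and Section~\ref{Sec: Conclusion} lists the questions we leave open.

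\section{Preliminaries and Notation}\label{Sec: Preliminaries}

Throughout, $f$ is four times continuously differentiable on an open convex set $\Omega\subseteq\Rn$, and $\Omega=\Rn$ when $f$ is a polynomial. The norm $\|\cdot\|$ is Euclidean. Square brackets denote contraction, so that $A[u,v]=u^TAv$ for a matrix $A$, while $\grad^3f(x)[u]$ and $\grad^4f(x)[u,u]$ are symmetric matrices. The third-order Taylor expansion of $f$ around $x$ is
$$\Phi_x(x+h)\defeq f(x)+\grad f(x)^Th+\tfrac12\Hess f(x)[h,h]+\tfrac16\grad^3f(x)[h,h,h].$$
Its Hessian $\Hess\Phi_x(x+h)=\Hess f(x)+\grad^3f(x)[h]$ is affine in $h$, and hence
\begin{equation}\label{Eq: Trapezoid}
\grad\Phi_x(y)=\grad f(x)+\tfrac12\big(\Hess f(x)+\Hess\Phi_x(y)\big)(y-x).
\end{equation}
Given two points $x$ and $y=x+h$ of $\Omega$, we write $x_r\defeq x+rh$ and $K(r)\defeq\grad^4f(x_r)[h,h]$. Taylor's theorem gives
\begin{equation}\label{Eq: Remainders}
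\begin{aligned}
f(y)-\Phi_x(y)&=\tfrac16\int_0^1(1-r)^3K(r)[h,h]\,dr,\\
\grad f(y)-\grad\Phi_x(y)&=\tfrac12\int_0^1(1-r)^2K(r)h\,dr,\\
\Hess f(y)-\Hess\Phi_x(y)&=\int_0^1(1-r)K(r)\,dr.
\end{aligned}
\end{equation}

A \emph{second-order point} of a function is a point where its gradient is zero and its Hessian is positive semidefinite (psd). We call it \emph{nondegenerate} if the Hessian is positive definite. For a polynomial of degree at most three, the strict local minima are exactly the nondegenerate second-order points \cite[Theorem 3.1, Corollary 3.4]{az}. There is at most one of them, as is seen by restricting to a line. If $\Phi_x$ has a strict local minimum and it lies in $\Omega$, we denote it by $N(x)$. We study the method of \cite{zhang} with its stopping tolerance removed.

\begin{algorithm}[H]
\caption{Unregularized third-order Newton method}\label{Alg: 3ON}
\begin{algorithmic}[1]
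\State {\bf Input:} a function $f$ and a point $x^0\in\Omega$
\For{$k=0,1,2,\ldots$}
\State If $N(x^k)$ is undefined, {\bf halt}. Otherwise set $x^{k+1}=N(x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The implicit function theorem, applied to the equation $\grad\Phi_x(y)=0$, shows that $N$ has an open domain and is continuously differentiable. Its fixed points are the nondegenerate second-order points of $f$. Near such a point $\xbar$ we have $N(x)-x=O(\|x-\xbar\|)$, so (\ref{Eq: Remainders}) gives $\grad f(N(x))=O(\|x-\xbar\|^3)$. It follows that $N(x)-\xbar=O(\|x-\xbar\|^3)$, which is the local cubic convergence of \cite{zhang}. Thus $N$ maps every small enough open ball centered at $\xbar$ into itself, and runs that enter the ball converge cubically to $\xbar$. We call these \emph{trapping balls}. The \emph{basin} of $\xbar$ is the set of starting points from which the method never halts and converges to $\xbar$. It is open.

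The function $f$ has a convex Hessian exactly when
$$\grad^4f(x)[u,u,v,v]\ge0\qquad\text{for all }x\in\Omega\text{ and }u,v\in\Rn,$$
and in that case $K(r)\succeq0$. These functions form a convex cone that is closed under affine substitutions and under the addition of any cubic polynomial. The cone contains the following examples.
\begin{enumerate}
\item Every quartic polynomial whose leading form $\varphi$ (its homogeneous part of top degree) is convex, since $\grad^4f[u,u]=2\Hess\varphi(u)$. This covers the Himmelblau and Rosenbrock functions, any cubic plus $\sigma\|x\|^4$ with $\sigma>0$, and the objectives
$$\sum_i\big((a_i^Tx)^2-b_i\big)^2,\qquad\sum_{i,j}\big(\|x_i-x_j\|^2-d_{ij}^2\big)^2,\qquad\|XX^T-A\|_F^2.$$
\item Every sum $\sum_ig_i(a_i^Tx+b_i)$ with $g_i''''\ge0$. One can take $g_i(t)$ to be $e^t$, an even power of $t$, $-\log t$, or $t\log t$.
\item The function $-\log\det X$ on positive definite matrices. By a congruence it suffices to check $X=I$, where $\grad^4f[U,U,V,V]=4\Tr(U^2V^2)+2\Tr(UVUV)\ge0$.
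\end{enumerate}

\section{Monotonicity and Convergence of the Third-Order Newton Method}\label{Sec: Monotonicity}

Our analysis is built on the function
\begin{equation}\label{Eq: Psi}
\Psi(x,z)\defeq f(x)+\tfrac23\grad f(x)^T(z-x)+\tfrac16\Hess f(x)[z-x,z-x],\qquad x\in\Omega,\ z\in\Rn.
\end{equation}
This is the polar form (see \cite{ramshaw}) of the cubic $\Phi_x$, evaluated at the triple $(x,z,z)$. Identities that express values of a single cubic through its Hessians appear in \cite{az} and \cite[Lemma 3.3]{cai}. The feature of $\Psi$ that we need is that it links two \emph{different} Taylor expansions, with a remainder that is a perfect square.

\begin{lemma}\label{Lem: Psi}
For all $x\in\Omega$ and $z\in\Rn$,
\begin{equation}\label{Eq: Psi derivatives}
\grad_x\Psi(x,z)=\tfrac13\grad\Phi_x(z),\qquad\grad_x^2\Psi(x,z)=\tfrac16\grad^4f(x)[z-x,z-x].
\end{equation}
If $y\in\Omega$ satisfies $\grad\Phi_x(y)=0$, then $\Psi(x,y)=\Phi_x(y)$, and for every $z\in\Rn$,
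\begin{equation}\label{Eq: Identity}
\Psi(y,z)-\Psi(x,y)=\tfrac16\Hess\Phi_x(y)[z-y,z-y]+\tfrac16\int_0^1(1-r)K(r)[z-x_r,z-x_r]\,dr.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=z-x$. Differentiating (\ref{Eq: Psi}) in $x$ gives
$$\grad f(x)+\tfrac23\Hess f(x)d-\tfrac23\grad f(x)+\tfrac16\grad^3f(x)[d,d]-\tfrac13\Hess f(x)d=\tfrac13\grad\Phi_x(z).$$
When we differentiate again, the second and third derivatives of $f$ cancel, which proves (\ref{Eq: Psi derivatives}). Comparing coefficients shows that $\Psi(x,y)=\Phi_x(y)-\frac13\grad\Phi_x(y)^T(y-x)$. Hence $\Psi(x,y)=\Phi_x(y)$ when $\grad\Phi_x(y)=0$.

Now let $h=y-x$ and $w=z-y$, and substitute (\ref{Eq: Remainders}) into the definition of $\Psi(y,z)$. This yields
\begin{align*}
\Psi(y,z)={}&\Phi_x(y)+\tfrac16\Hess\Phi_x(y)[w,w]\\
&+\tfrac16\int_0^1(1-r)\Big((1-r)^2K(r)[h,h]+2(1-r)K(r)[h,w]+K(r)[w,w]\Big)dr.
\end{align*}
As $(1-r)h+w=z-x_r$, this is (\ref{Eq: Identity}).
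\end{proof}

We write $\ell_k\defeq\Phi_{x^k}(x^{k+1})$ for the optimal value of the $k$-th subproblem.

\begin{theorem}\label{Thm: Ascent}
Suppose that $f$ has a convex Hessian. Then the following hold along every run of Algorithm~\ref{Alg: 3ON}, whenever the iterates involved exist.
\begin{enumerate}
\item[(i)] We have $\ell_{k+1}\ge\ell_k$, with equality only if $x^{k+1}$ is a nondegenerate local minimum of $f$. In particular, $N$ has no periodic points other than its fixed points.
\item[(ii)] For $k\ge1$, the Hessian of $f$ is positive definite on the segment from $x^k$ to $x^{k+1}$. Hence all iterates after $x^0$ lie in one connected component of $\{x\mid\Hess f(x)\succ0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{Lem: Psi}, $\ell_k=\Psi(x^k,x^{k+1})$. We apply (\ref{Eq: Identity}) with $(x,y,z)=(x^k,x^{k+1},x^{k+2})$. The integral is nonnegative because $K(r)\succeq0$. The first term is positive unless $x^{k+2}=x^{k+1}$, that is, unless $x^{k+1}$ is a fixed point. This proves (i).

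The last line of (\ref{Eq: Remainders}) shows that $\Hess f(y)\succeq\Hess\Phi_x(y)$ for all $x,y\in\Omega$. Thus $\Hess f(x^k)\succ0$ for $k\ge1$. The affine function $\Hess\Phi_{x^k}$ is then positive definite at both $x^k$ and $x^{k+1}$, and so on the segment between them. Since $\Hess f\succeq\Hess\Phi_{x^k}$, we obtain (ii).
\end{proof}

When a run converges to $\xbar$, the numbers $\ell_k$ increase to $\Psi(\xbar,\xbar)=f(\xbar)$. The method therefore behaves like a dual algorithm, in that each subproblem gives a better lower bound on the value of the minimum being approached.

Strict monotonicity does not by itself give convergence. The matrices $\Hess\Phi_{x^k}(x^{k+1})$ could approach singularity, and the iterates could then keep moving while the increments of $\ell_k$ tend to zero. The next lemma describes the limits of such runs.

\begin{lemma}\label{Lem: Flat}
Suppose that $f$ has a convex Hessian. Let $y^0,\ldots,y^{n+2}\in\Omega$ and $\ell\in\R$ be such that, for $k=0,\ldots,n+1$, the point $y^{k+1}$ is a second-order point of $\Phi_{y^k}$ and $\Phi_{y^k}(y^{k+1})=\ell$. Then one of $y^1,\ldots,y^{n+1}$ is a second-order point of $f$.
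\end{lemma}

\begin{proof}
We first note that for $j\ge1$,
\begin{equation}\label{Eq: Two sided}
\Psi(x,y^j)\ge\ell\ \text{ for all }x\in\Omega,\qquad\Psi(y^j,z)\ge\ell\ \text{ for all }z\in\Rn.
\end{equation}
Indeed, by Lemma~\ref{Lem: Psi} the function $\Psi(\cdot,y^j)$ is convex, and at $y^{j-1}$ it has gradient zero and value $\ell$. The second inequality is (\ref{Eq: Identity}) with $(x,y)=(y^{j-1},y^j)$.

We claim that $\Psi(y^k,y^j)=\ell$ whenever $k<j$. Fix $z=y^j$ and argue by downward induction on $k$. The case $k=j-1$ holds by assumption. Suppose that $\Psi(y^{k+1},z)=\ell$, and apply (\ref{Eq: Identity}) with $(x,y)=(y^k,y^{k+1})$. The left side is zero and both terms on the right are nonnegative, so $K(r)[z-x_r,z-x_r]=0$ for all $r\in[0,1]$. By (\ref{Eq: Psi derivatives}) and the symmetry of $\grad^4f$, the function $q(r)\defeq\Psi(x_r,z)$ satisfies
$$q''(r)=\tfrac16K(r)[z-x_r,z-x_r]=0.$$
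By the first inequality in (\ref{Eq: Two sided}), $y^{k+1}$ minimizes $\Psi(\cdot,z)$ over the open set $\Omega$, so $q'(1)=0$. Hence $q$ is constant and $\Psi(y^k,z)=q(0)=\ell$, as claimed.

The $n+2$ points $y^1,\ldots,y^{n+2}$ are affinely dependent. Therefore some $y^k$ with $1\le k\le n+1$ lies in the affine hull of the points that follow it. By the claim and the second inequality in (\ref{Eq: Two sided}), each of those points is a global minimizer of the quadratic function $\Psi(y^k,\cdot)$. The global minimizers of a quadratic form an affine set, so $y^k$ is one of them. The gradient and Hessian of this quadratic at $y^k$ are $\frac23\grad f(y^k)$ and $\frac13\Hess f(y^k)$, and the result follows.
\end{proof}

\begin{theorem}\label{Thm: Convergence}
Suppose that $f$ has a convex Hessian, and let $\mathcal{X}\subset\Omega$ be a compact set that contains no degenerate second-order point of $f$. Then $\mathcal{X}$ contains finitely many second-order points; fix disjoint trapping balls around them. There is an integer $k_0$ such that if $x^0,\ldots,x^{k_0}$ exist and lie in $\mathcal{X}$, then $x^{k_0}$ lies in one of these balls. In that case Algorithm~\ref{Alg: 3ON} never halts, and it converges cubically to a strict local minimum.
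\end{theorem}

\begin{proof}
The second-order points in $\mathcal{X}$ form a compact set. Each is an isolated zero of $\grad f$, so there are finitely many. Let $\mathcal{X}'$ be the compact set obtained from $\mathcal{X}$ by removing the trapping balls.

We claim that there is $\eta>0$ such that, in any run, $\ell_{k+n+1}-\ell_k\ge\eta$ whenever $x^k,\ldots,x^{k+n+2}$ all lie in $\mathcal{X}'$. If not, there is a sequence of such tuples of $n+3$ points for which this difference tends to zero. A subsequence converges to a tuple $y^0,\ldots,y^{n+2}$ in $\mathcal{X}'$. By continuity and Theorem~\ref{Thm: Ascent}, this tuple satisfies the assumptions of Lemma~\ref{Lem: Flat}. Then $\mathcal{X}'$ contains a second-order point of $f$, which is a contradiction.

Choose an integer $J$ such that $J\eta$ exceeds the difference between the maximum and the minimum of $\Psi$ on $\mathcal{X}\times\mathcal{X}$, and set $k_0=(n+1)J+1$. Since $\ell_k=\Psi(x^k,x^{k+1})$, the points $x^0,\ldots,x^{k_0}$ cannot all lie in $\mathcal{X}'$. One of them lies in a trapping ball, and the run stays in that ball.
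\end{proof}

The nondegeneracy assumption is generic. By Sard's theorem, for almost every $b\in\Rn$ the Hessian of $f(x)+b^Tx$ is nonsingular at all of its critical points.

Convexity of $f$ cannot take the place of convexity of its Hessian. Consider the strongly convex polynomial with $f'(0)=0$ and $f''(x)=1+\frac{315}{128}(1-x^2)^4$. At $x=\pm1$ we have $f'=\pm2$, $f''=1$, and $f'''=f''''=0$. Hence $N(\pm1)=\mp1$. Implicit differentiation using (\ref{Eq: Psi derivatives}) gives $N'(\pm1)=0$, so this cycle attracts an open set. We close the section by showing that, among conditions on the fourth derivative alone, ours is the weakest that yields the ascent property.

\begin{proposition}\label{Prop: Converse}
If the Hessian of $f$ is not convex, then there is a polynomial $p$ of degree at most three and a run of Algorithm~\ref{Alg: 3ON} on $f+p$ with $\ell_1<\ell_0$. If $\grad^4f(x)[u,u,u,u]<0$ for some $x$ and $u$, then there is such a polynomial for which the method has a cycle of length two.
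\end{proposition}

\begin{proof}
We use two facts. First, if $b^Tw>0$, then there is a matrix $S\succ0$ with $Sw=b$. Second, the Hessians of a cubic at two distinct points and its gradient at one of them can be prescribed freely. To see this, take the points to be $0$ and $e_1$, and note that any symmetric matrix is the first slice of a symmetric tensor. Let $\tilde\Phi_x=\Phi_x+p$ denote the Taylor expansion of $f+p$. The matrices $K(r)$ do not depend on $p$.

Suppose that $\grad^4f(x)[u,u,v,v]<0$. Let $h=\epsilon^2u$, $w=\epsilon v$, $y=x+h$, and $z=y+w$, and define
$$b\defeq-\int_0^1(1-r)K(r)(z-x_r)\,dr.$$
We have $z-x_r=\epsilon(v+O(\epsilon))$. Thus for small $\epsilon>0$, $b^Tw$ is positive and the integral in (\ref{Eq: Identity}) is negative. Take $S\succ0$ with $Sw=b$ and $\theta\in(0,1)$, and choose $p$ so that
$$\grad\tilde\Phi_x(y)=0,\qquad\Hess\tilde\Phi_x(y)=\theta S,\qquad\Hess\tilde\Phi_y(z)=(1-\theta)S.$$
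By (\ref{Eq: Trapezoid}) and (\ref{Eq: Remainders}), $\grad\tilde\Phi_y(z)=\frac12(Sw-b)=0$. Hence $x,y,z$ are consecutive iterates, and (\ref{Eq: Identity}) gives $\ell_1<\ell_0$ when $\theta$ is small.

Suppose now that $\grad^4f(x)[u,u,u,u]<0$, and let $y=x+h$ with $h=\epsilon u$. The error formula for the trapezoid rule gives
$$b\defeq2\big(\grad f(y)-\grad f(x)\big)-\big(\Hess f(x)+\Hess f(y)\big)h=-\int_0^1r(1-r)K(r)h\,dr.$$
This vector is unchanged when $p$ is added to $f$, and $b^Th>0$ for small $\epsilon>0$. Take $S\succ0$ with $Sh=b$, and choose $p$ so that $\grad\tilde\Phi_x(y)=0$ and $\Hess\tilde\Phi_x(y)=\Hess\tilde\Phi_y(x)=\frac12S$. By (\ref{Eq: Trapezoid}), $\grad\tilde\Phi_y(x)-\grad\tilde\Phi_x(y)=\frac12(b-Sh)=0$. The method therefore alternates between $x$ and $y$.
\end{proof}

\section{A Universal Linear Rate for Quartic Polynomials}\label{Sec: Quartics}

Theorem~\ref{Thm: Convergence} gives no rate and does not exclude unbounded runs. For quartics, a second identity settles both points.

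\begin{theorem}\label{Thm: Rate}
Let $f$ be a quartic polynomial whose leading form $\varphi$ is convex. For any starting point and any $k\ge0$ such that $x^{k+2}$ exists,
\begin{equation}\label{Eq: Rate}
\varphi(x^{k+1}-x^k)\le6\Big(\frac{20}{21}\Big)^k\varphi(x^1-x^0).
\end{equation}
Moreover, $\|\grad f(x^{k+1})\|\le4\Lambda^{1/4}\varphi(x^{k+1}-x^k)^{3/4}$, where $\Lambda\defeq\max_{\|v\|=1}\varphi(v)$. If $\varphi$ is also positive definite, then every run either halts or converges at a linear rate to a second-order point of $f$.
\end{theorem}

\begin{proof}
Let $x,y,z$ be consecutive iterates, with steps $h=y-x$ and $w=z-y$, and set
$$H\defeq\Hess f(x),\qquad B\defeq\Hess\Phi_x(y),\qquad C\defeq\Hess\Phi_y(z),\qquad P\defeq\Hess\varphi(h).$$
The matrices $B$, $C$, and $P$ are psd. By Theorem~\ref{Thm: Ascent}, so is $H$, except possibly when $x=x^0$. Here $K(r)=2P$ is constant, so (\ref{Eq: Remainders}) becomes
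\begin{equation}\label{Eq: Quartic remainders}
\grad f(y)=\tfrac13Ph=\grad\varphi(h),\qquad\Hess f(y)=B+P.
\end{equation}
We also have $P[h,h]=12\varphi(h)$ by homogeneity.

These matrices satisfy two linear relations. By (\ref{Eq: Trapezoid}) and (\ref{Eq: Quartic remainders}), the condition $\grad\Phi_y(z)=0$ reads
\begin{equation}\label{Eq: Relation 1}
\tfrac23Ph+(B+P+C)w=0.
\end{equation}
Next, $\grad^3f(y)[w]=C-B-P$ and $\grad^3f(y)[h]=\grad^3f(x)[h]+2P=B-H+2P$. The symmetry of $\grad^3f(y)$ therefore gives
\begin{equation}\label{Eq: Relation 2}
(C-B-P)h-(B-H+2P)w=0.
\end{equation}
We take the inner product of (\ref{Eq: Relation 1}) with $27h+40w$ and of (\ref{Eq: Relation 2}) with $12h+9w$, and add the results:
\begin{align*}
0={}&12H[h,w]+9H[w,w]-12B[h,h]+6B[h,w]+31B[w,w]\\
&+12C[h,h]+36C[h,w]+40C[w,w]+\Pi,
\end{align*}
where $\Pi\defeq6P[h,h]+\frac{62}{3}P[h,w]+22P[w,w]$. Completing squares turns this into
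\begin{equation}\label{Eq: Certificate}
\begin{aligned}
4H[h,h]+\tfrac{321}{26}B[h,h]={}&5B[w,w]+13C[w,w]+\Pi\\
&+(H+3C)[2h+3w,2h+3w]+\tfrac1{26}B[3h+26w,3h+26w].
\end{aligned}
\end{equation}
Since $P\succeq0$, completing the square in $\Pi$ in the two possible ways gives
\begin{equation}\label{Eq: Pi}
\Pi\ge\tfrac{227}{54}P[w,w]\ge\tfrac{21}{5}P[w,w],\qquad\Pi\ge\tfrac{227}{198}P[h,h]\ge12\varphi(h).
\end{equation}

Now let $h_k\defeq x^{k+1}-x^k$ and define
$$V_k\defeq21\,\Hess f(x^k)[h_k,h_k]+65\,\Hess\Phi_{x^k}(x^{k+1})[h_k,h_k].$$
Take $x=x^k$ with $k\ge1$. Then $V_k=21H[h,h]+65B[h,h]$ and $V_{k+1}=21(B+P)[w,w]+65C[w,w]$. As $\frac{321}{26}<\frac{260}{21}$, the left side of (\ref{Eq: Certificate}) is at most $\frac4{21}V_k$. By (\ref{Eq: Pi}), the right side is at least $\frac15V_{k+1}$, and it is also at least $12\varphi(h_k)$. Hence, whenever $k\ge1$ and $x^{k+2}$ exists,
\begin{equation}\label{Eq: Contraction}
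V_{k+1}\le\tfrac{20}{21}V_k,\qquad\varphi(h_k)\le\tfrac1{63}V_k.
\end{equation}

It remains to bound $V_1$. Take $x=x^0$ and let $\mu\defeq(B+P+C)[w,w]$. By (\ref{Eq: Relation 1}) and the Cauchy--Schwarz inequality, $\mu=-\frac23P[h,w]\le\frac23\sqrt{P[h,h]\,\mu}$. Thus $\mu\le\frac{16}3\varphi(h_0)$ and $V_1\le65\mu\le\frac{1040}3\varphi(h_0)$. Together with (\ref{Eq: Contraction}), this gives
$$\varphi(h_k)\le\frac{1040}{189}\Big(\frac{20}{21}\Big)^{k-1}\varphi(h_0)\le6\Big(\frac{20}{21}\Big)^k\varphi(h_0)$$
for $k\ge1$. The case $k=0$ of (\ref{Eq: Rate}) is trivial.

Since $\varphi$ is convex, even, and homogeneous, $\varphi^{1/4}$ is a seminorm. Consequently $|\grad\varphi(h)^Tv|\le4\varphi(h)^{3/4}\varphi(v)^{1/4}$, and the gradient bound follows from (\ref{Eq: Quartic remainders}). If $\varphi$ is positive definite, then $\varphi^{1/4}$ is a norm. A run that never halts then has geometrically decaying steps, and so converges linearly to a point $\xbar$. By continuity, $\xbar$ is a second-order point of $\Phi_{\xbar}$, and hence of $f$.
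\end{proof}

The constants in (\ref{Eq: Rate}) do not depend on the dimension, on $\varphi$, or on the lower-order terms of $f$. We have not tried to find the best ones.

\section{Newton Fractals}\label{Sec: Fractals}

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Projections of semialgebraic sets are semialgebraic. A semialgebraic set has finitely many connected components, and its boundary lies in the zero set of a nonzero polynomial \cite[Chapter 2]{bcr}. A basin of attraction is defined through infinitely many iterations, and in general it has none of these properties. We now show that for the third-order method finitely many iterations suffice.

\begin{theorem}\label{Thm: No fractals}
Let $f$ be a polynomial with leading form $\varphi$ and with no degenerate second-order point. Suppose that either
\begin{enumerate}
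\item[(a)] $f$ is a quartic, and $\varphi$ is convex and positive definite, or
\item[(b)] $f$ has degree $d\ge4$ and a convex Hessian, and $\Hess\varphi(u)\succ0$ for all $u\ne0$.
\end{enumerate}
Then there is an integer $k_1$ such that, from every starting point in $\Rn$, Algorithm~\ref{Alg: 3ON} either halts before producing $x^{k_1}$ or converges cubically to a strict local minimum. The basin of each local minimum is an open semialgebraic set. In particular, it has finitely many connected components, and its boundary lies in an algebraic hypersurface.
\end{theorem}

\begin{proof}
We first show that there is $R>0$ such that, in any run,
\begin{equation}\label{Eq: Bounded}
x^{k+3}\text{ exists}\quad\Longrightarrow\quad\|x^k\|\le R.
\end{equation}
It is enough to consider $k=0$.

In case (a), $\varphi$ is strictly convex. Otherwise it would be affine on a segment and hence on a line, which is impossible for a positive definite form. Thus $\grad\varphi$ is injective. Suppose that there is a sequence of runs in which $x^3$ exists and $t\defeq\max\{\|x^0\|,\|x^1\|\}\to\infty$. By (\ref{Eq: Rate}) with $k=1$, we have $\|x^2\|=O(t)$. Along a subsequence, $x^j/t\to u_j$ for $j=0,1,2$. We divide the equation $\grad f(x^{j+1})=\grad\varphi(x^{j+1}-x^j)$ from (\ref{Eq: Quartic remainders}) by $t^3$ and pass to the limit. This gives $\grad\varphi(u_{j+1})=\grad\varphi(u_{j+1}-u_j)$ for $j=0,1$. Hence $u_0=u_1=0$, which contradicts the definition of $t$.

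In case (b), we show that $\Phi_x$ has no critical point when $\|x\|$ is large. Let $x=tu$ with $\|u\|=1$, and let $A=\Hess\varphi(u)$. The expression $t^{-d}\,x^T\grad\Phi_x(x+tv)$ is a quadratic function of $v$. By Euler's identity for homogeneous functions, its coefficients converge as $t\to\infty$, uniformly in $u$, to those of
$$\frac{1}{d-1}A[u,u]+A[u,v]+\frac{d-2}{2}A[v,v].$$
This quadratic has a positive definite Hessian, and its minimum value is $\frac{d-3}{2(d-1)(d-2)}A[u,u]>0$. By compactness of the unit sphere, $x^T\grad\Phi_x(y)>0$ for all $y$ once $t$ is large enough. This proves (\ref{Eq: Bounded}).

Let $\mathcal{X}$ be the closed ball of radius $R$ centered at the origin. Every local minimum of $f$ is a fixed point of $N$, so by (\ref{Eq: Bounded}) it lies in $\mathcal{X}$. Apply Theorem~\ref{Thm: Convergence} to $\mathcal{X}$ and set $k_1=k_0+3$. If $x^{k_1}$ exists, then $x^0,\ldots,x^{k_0}\in\mathcal{X}$, and so $x^{k_1}$ lies in a trapping ball. This proves the first assertion. It also shows that the basin of a local minimum with trapping ball $\mathcal{B}$ is
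$$\big\{x^0\ \big|\ \exists\,x^1,\ldots,x^{k_1}:\ x^{k_1}\in\mathcal{B},\ \ \grad\Phi_{x^k}(x^{k+1})=0\text{ and }\Hess\Phi_{x^k}(x^{k+1})\succ0\text{ for }0\le k<k_1\big\}.$$
This is a projection of a semialgebraic set.
\end{proof}

The theorem gives a quantitative form of insensitivity to initialization. Call the \emph{outcome} of a run either the minimum it converges to or the fact that it halts. If a perturbation of size $\epsilon$ changes the outcome, then the starting point is within $\epsilon$ of the boundary of a basin. Inside a fixed ball, the $\epsilon$-neighborhood of an algebraic hypersurface has volume $O(\epsilon)$ \cite{wongkew}. The sensitive starting points in that ball therefore have volume $O(\epsilon)$.

Both univariate quartics of Section~\ref{Sec: Introduction} satisfy the assumptions of Theorem~\ref{Thm: No fractals}, so its conclusions are false for the classical Newton method. The theorem also applies to the Himmelblau function $(x^2+y-11)^2+(x+y^2-7)^2$. Its leading form is $x^4+y^4$. It has nine critical points (four minima, four saddle points, and a maximum), which is the B\'ezout bound for two cubic equations, so its Hessian is nonsingular at all of them. The unregularized basins plotted for this function in \cite{zhang} are thus bounded by finitely many algebraic arcs, and no magnification of that plot will reveal a fractal.

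\section{An Adaptation for General Functions}\label{Sec: Lift}

By Proposition~\ref{Prop: Converse}, some condition on the fourth derivative is needed. However, the condition can be enforced by reformulating the problem, with no change to the algorithm. Suppose that $\Omega=\Rn$ and that $\grad^3f$ is Lipschitz continuous with constant $L>0$, so that the matrix $\grad^4f(x)[u,u]$ has spectral norm at most $L\|u\|^2$. Define
$$F(x,s)\defeq f(x)+L\big(\|x\|^2-s\big)^2,\qquad(x,s)\in\Rn\times\R.$$
The change of variables $s\mapsto s-\|x\|^2$ shows that the second-order points of $F$ are the points $(\xbar,\|\xbar\|^2)$ with $\xbar$ a second-order point of $f$, and that nondegeneracy is preserved.

\begin{theorem}\label{Thm: Lift}
The function $F$ has a convex Hessian. Let $(x^k,s^k)$ be the iterates of Algorithm~\ref{Alg: 3ON} applied to $F$ from $(x^0,\|x^0\|^2)$. Whenever $x^{k+2}$ exists,
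\begin{equation}\label{Eq: Lift rate}
\|x^{k+2}-x^{k+1}\|\le\tfrac56\|x^{k+1}-x^k\|.
\end{equation}
Hence either the run halts or $x^k$ converges to a second-order point of $f$. Suppose further that $f$ has no degenerate second-order point, and let $\mathcal{W}\subset\Rn$ be a compact box. Then there is an integer $k_0$ such that every run with $x^0\in\mathcal{W}$ either halts before producing $x^{k_0}$ or converges cubically to a strict local minimum. If $f$ is also real analytic, then the points $x^0\in\mathcal{W}$ that lead to a given minimum form a set with finitely many connected components, whose boundary has dimension at most $n-1$.
\end{theorem}

\begin{proof}
The function $F$ differs from $f(x)+L\|x\|^4$ by a cubic polynomial. Its fourth derivative therefore acts only on the $x$-components of its arguments, and
\begin{equation}\label{Eq: Lift K}
\grad^4F(x,s)[u,u]=8L\big(\|u\|^2I+2uu^T\big)+\grad^4f(x)[u,u]\succeq0.
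\end{equation}
The third-order Taylor expansion of $F$ around $(x,s)$, evaluated at $(y,t)$, equals
\begin{equation}\label{Eq: Lift model}
\Phi_x(y)-L\|y-x\|^4+L\big(\|y\|^2-t\big)^2,
\end{equation}
where $\Phi_x$ still denotes the expansion of $f$. This does not depend on $s$, and its critical points satisfy $t=\|y\|^2$. In particular, $s^k=\|x^k\|^2$ for all $k$.

Let $h=x^{k+1}-x^k$ and $w=x^{k+2}-x^{k+1}$. If $h=0$, then two consecutive models coincide and $w=0$. Assume that $h\ne0$. We write the stationarity condition for the second step using (\ref{Eq: Trapezoid}) and (\ref{Eq: Remainders}) for $F$, and take its inner product with that step. After discarding the two psd model Hessians, we obtain
$$\int_0^1\Big((1-r)^2K(r)[h,w]+(1-r)K(r)[w,w]\Big)dr\le0,$$
where $K(r)$ is given by (\ref{Eq: Lift K}) with $u=h$. Let $\omega=\|w\|/\|h\|$ and $\tau=h^Tw/\|h\|^2$. Dividing by $L\|h\|^4$ gives
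$$8\tau+8\tau^2+4\omega^2-\tfrac13\omega-\tfrac12\omega^2\le0.$$
Since $8\tau+8\tau^2\ge-2$, we get $\frac72\omega^2-\frac13\omega-2\le0$, and so $\omega\le\frac56$. This proves (\ref{Eq: Lift rate}). A run that never halts therefore converges, and by continuity its limit is a second-order point.

By (\ref{Eq: Lift model}), the point $x^1$ is a local minimum of $\Phi_{x^0}(y)-L\|y-x^0\|^4$. If $h=x^1-x^0$ is nonzero, the second-order condition in the direction $e=h/\|h\|$ gives
$$12L\|h\|^2\le\Hess f(x^0)[e,e]+\|h\|\,\grad^3f(x^0)[e,e,e].$$
The first step is thus bounded uniformly over $x^0\in\mathcal{W}$. By (\ref{Eq: Lift rate}), all runs that start in $\mathcal{W}$ remain in one compact box $\mathcal{X}\subset\R^{n+1}$, and Theorem~\ref{Thm: Convergence} provides $k_0$.

Finally, let $f$ be real analytic. As in the proof of Theorem~\ref{Thm: No fractals}, the set in question is a projection of a subset of $\mathcal{X}^{k_0+1}$ defined by finitely many analytic equations and inequalities. Such a projection is globally subanalytic, and globally subanalytic sets have the two stated properties \cite{dries}.
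\end{proof}

Each iteration on $F$ is the SDP of \cite{zhang} for a cubic in $n+1$ variables. Formula (\ref{Eq: Lift model}) shows that the reformulation amounts to \emph{subtracting} $L\|y-x\|^4$ from the Taylor expansion. Regularized tensor methods add such a term to obtain an upper model, whereas here we obtain a lower model. The price is that a bound $L$ must be known. Such a bound is readily available for the Bohachevsky and McCormick functions of \cite{zhang}.

\section{Conclusion}\label{Sec: Conclusion}

We have shown that the regular basins observed for the unregularized third-order Newton method have a structural explanation. When the Hessian is convex, the values of the subproblems increase. On quartics with convex leading forms, the steps also shrink at a universal rate. For the polynomials of Theorem~\ref{Thm: No fractals}, solvability of a fixed number of consecutive subproblems is equivalent to convergence, and the basins are semialgebraic.

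Several questions remain open. For a general function with a convex Hessian, we have excluded cycles but not runs that leave every compact set. Our proof of Theorem~\ref{Thm: No fractals} gives no explicit value for $k_1$, and a bound in terms of the coefficients would also bound the complexity of the basins. We do not know whether the method can cycle on a quartic whose leading form is nonnegative but not convex. Finally, our results do not cover the fallback steps of \cite{zhang,cai}. It would be valuable to find a fallback that is always defined, converges globally, and keeps the basins semialgebraic.

\end{document}
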